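# Sharp growth conditions for goodness-of-fit statistics based on neural network sieve estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The training error of a neural network yields a significance test when it is asymptotically normal around the noise variance. Shen, Jiang, Sakhanenko and Lu (2021) stated a sufficient condition for this in terms of the width $r_n$ and the output weight bound $V_n$ of a sigmoid network with $d$ inputs. We show that, under regularity conditions, the necessary and sufficient condition is
$$r_n\log\{1+(nV_n^2)^{d/(2d+1)}/r_n\}=o(\sqrt n).$$
In particular, the width may be arbitrary when $V_n=o(n^{1/(4d)})$. The result strictly extends the earlier theorem for $d\le2$ and shows that it fails for every $d\ge3$. For $d\ge2$ we also construct a modified statistic that is valid for $V_n=o(n^{1/(2d)}/\log n)$, and we prove that no estimator improves this exponent uniformly over wide sieves.

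*Keywords:* Metric entropy; Nonparametric least squares; Overfitting; Variance estimation

## 1. Introduction

Neural networks are routinely used for prediction, but testing hypotheses with them is harder. Their parameters are not identifiable, so likelihood ratios need not have their usual limits (Fukumizu, 2003). The amount of noise that a network fits also depends on the size of its weights (Hagiwara and Fukumizu, 2008). An alternative, going back to Yatchew (1992), is to compare training errors computed from independent samples. Shen et al. (2021) developed this test for sigmoid networks, and Shen and Wang (2024) adapted it to deep ReLU networks.

Existing work on such tests gives sufficient conditions. Horel and Giesecke (2020) and Shen et al. (2022, 2023) study other statistics while restricting the growth of the sieve. For example, Shen et al. (2022) fix the weight bounds and require $r_n^{2+1/d}\log^2r_n=O(n)$. Williamson et al. (2023) and Dai et al. (2024) allow general learners but assume a rate of convergence. In estimation theory, Siegel and Xu (2024) found the metric entropy of norm-bounded networks of unlimited width. Yang and Zhou (2024) obtained width-free rates for ReLU networks with bounded responses, optimal up to logarithms. These results do not determine when the training error stops being asymptotically normal.

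We use the model of Shen et al. (2021),
$$Y_i=f_0(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are i.i.d. with law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$, where $d$ is fixed. The errors are i.i.d., independent of the covariates, and satisfy $\mathbb E\epsilon=0$, $\mathbb E\epsilon^2=\sigma^2$ and $0<\kappa=\operatorname{Var}[\epsilon^2]<\infty$. With $\phi(t)=(1+e^{-t})^{-1}$, let
$$\mathcal F(r,V,M)=\Big\{a_0+\sum_{j=1}^ra_j\phi(\gamma_j^Tx+\gamma_{0,j}):\ \sum_{j=0}^r|a_j|\le V,\ \max_j\sum_{i=0}^d|\gamma_{i,j}|\le M\Big\}.$$
The sieve is $\mathcal F_n=\mathcal F(r_n,V_n,M_n)$, where $r_n\to\infty$ and $V_n,M_n\ge1$. Put $\mathbb Q_n(f)=n^{-1}\sum_i(Y_i-f(X_i))^2$, and let $\hat f_n\in\mathcal F_n$ satisfy
$$\mathbb Q_n(\hat f_n)\le\inf_{f\in\mathcal F_n}\mathbb Q_n(f)+o_p(n^{-1/2}).$$
The property of interest is
$$T_n=\sqrt{n/\kappa}\,\big[\mathbb Q_n(\hat f_n)-\sigma^2\big]\xrightarrow{d}N(0,1).\tag{1}$$
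Theorem 4 of Shen et al. (2021) asserts (1) when the optimization error is $o_p(n^{-1})$, the approximation error is $o(n^{-1/4})$, and
$$[r_n(d+2)+1]V_n^4\log\big(V_n[r_n(d+2)+1]\big)=o(n).\tag{2}$$

Our aim is to replace (2) by an exact condition. Define
$$D_n=(nV_n^2)^{d/(2d+1)},\qquad \Lambda_n=r_n\log(1+D_n/r_n).$$
We show that $\Lambda_n$ measures how much noise the network fits, and that the exact condition is
$$\Lambda_n=o(\sqrt n).\tag{3}$$
For sub-Gaussian errors, standard entropy estimates give upper bounds with $r_n\log(nV_n)$ or $D_n$ in place of $\Lambda_n$. The new points are the joint bound for arbitrary designs and hidden weights, its extension to errors with four moments, and a matching lower bound for each such error law. We then determine how much further any other statistic can go.

Section 2 collects the tools and gives an entropy bound. Section 3 states the main results and the test, Section 4 gives examples, and Section 5 concludes. Proofs are in Appendix A.

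*Notations:* $\|\cdot\|$ is the $L_2(\mu)$ norm and $N(\delta,\mathcal F,\cdot)$ is a covering number. A function $g$ is identified with the vector $(g_i)=(g(X_i))$, and $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the unnormalized Euclidean inner product and norm. The $\xi_i$ are independent random signs, and $\alpha=2d/(d+1)$. Positive constants $c,C$ may change between occurrences and never depend on $n$.

## 2. Preliminaries

Fix $k$ labelled points of $\mathbb R^d$, with repetitions allowed, and let $Q$ be the uniform distribution on them. We need two results from combinatorial geometry.

**Theorem 1** (Haussler, 1995; see Matoušek, 1999, Section 5.3). *Suppose that a family of subsets of a finite set has at most $C_0l^v$ traces on any $l$ points. Measure distance by the proportion of points in the symmetric difference. Then for $0<\eta\le1$ the family has an $\eta$-net of size at most $C\eta^{-v}$, where $C$ depends only on $C_0$ and $v$.*

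**Theorem 2** (Matoušek, 1992). *For every integer $s\ge1$, the points can be divided into at most $s$ groups with the following property. For every open half-space, the groups with points both inside and outside it have total $Q$-mass at most $Cs^{-1/d}$, where $C$ depends only on $d$.*

In its original form, Theorem 2 gives groups of sizes in $[b,2b)$, for $2\le b<k$, enclosed in simplices of which any hyperplane crosses $O((k/b)^{1-1/d})$. We take $b=\lceil k/s\rceil$, after separating repeated points by a small perturbation. The cases $b=1$ and $b=k$ are trivial.

Let $\mathcal N(s,V)$ consist of the functions $\sum_{j\le s}a_j\phi(\ell_j)$ with $\sum|a_j|\le V$ and arbitrary affine $\ell_j$. Let $\mathcal K\subset L_2(Q)$ be the absolutely convex hull of the indicators of open half-spaces, of which at most $Ck^d$ are distinct. The identity
$$\phi(\ell)=\int1\{\ell>t\}\,\phi'(t)\,dt\tag{4}$$
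shows that $\mathcal N(s,V)\subset V\mathcal K$.

If a class bounded by one has $L_2(Q)$ covering numbers $O(\delta^{-v})$, its convex hull has entropy $O(\delta^{-2v/(v+2)})$ (van der Vaart and Wellner, 1996, Theorem 2.6.9). Theorem 1 gives $v=2d$ for half-spaces, so
$$\log N(\delta,\mathcal K,L_2(Q))\le C\delta^{-\alpha}.\tag{5}$$
Single units form a VC-subgraph class. Hence, by Theorem 2.6.7 of the same book, for every probability measure $Q'$,
$$N(\delta,\{\phi(\ell):\ell\text{ affine}\},L_2(Q'))\le C\delta^{-C},\qquad0<\delta\le1.\tag{6}$$

The following proposition uses the width and the weight bound together.

**Proposition 3.** *There is a constant $C$, depending only on $d$, such that for all $Q$ as above, all $s\ge1$ and all $\delta>0$,*
$$\log N(\delta,\mathcal N(s,1),L_2(Q))\le Cs\log(1+\delta^{-\alpha}/s).$$

## 3. Main results

We use three conditions.

**(A)** There are nonrandom $f_n^*\in\mathcal F_n$ with $\|f_n^*-f_0\|=o(n^{-1/4})$.

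**(B)** At least one of the following holds:

- the errors are sub-Gaussian;
- $\Lambda_n^\theta V_n^4=O(n)$ for some $\theta\in(1-1/d,1]$;
- $d=1$ and $V_n^4=O(n)$.

**(C)** The law $\mu$ has a bounded density, $\log V_n=O(\log n)$, and $M_n\ge n^\gamma$ for some $\gamma>1/(2d)$. Moreover, (A) holds with $f_n^*\in\mathcal F(\lfloor r_n/2\rfloor,V_n/2,M_n)$.

Condition (A) is the approximation condition of Shen et al. (2021), and (B) follows from their condition (2). Condition (C) is used only for necessity.

Since $1=2\phi(0)$, differences of elements of $\mathcal F_n$ belong to $\mathcal G_n=\mathcal N(2r_n+2,4V_n)$. The next lemma bounds the noise that this class can fit.

**Lemma 4.** *Under (B),*
$$U_n:=\sup_{g\in\mathcal G_n}\big\{2\langle\epsilon,g\rangle-|g|^2/4\big\}=O_p(\Lambda_n)+o_p(\sqrt n).$$

Write $\Delta_n=|\epsilon|^2-n\mathbb Q_n(\hat f_n)$, so that
$$T_n=\frac1{\sqrt{n\kappa}}\sum_{i=1}^n(\epsilon_i^2-\sigma^2)-\frac{\Delta_n}{\sqrt{n\kappa}}.\tag{7}$$

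**Theorem 5.**

*(i) Under (A) and (B), for every $\mu$ and every sequence $M_n$,*
$$|\Delta_n|+|\hat f_n-f_0|^2=O_p(\Lambda_n)+o_p(\sqrt n).$$
*In particular, (3) implies (1).*

*(ii) Assume (C), and let $1/2<\rho<\min(2/3,d\gamma)$. There is $c>0$ such that*
$$\mathbb P\big(\Delta_n\ge c\min(\Lambda_n,n^\rho)\big)\to1$$
*along every subsequence on which $\Lambda_n/\sqrt n$ is bounded away from zero. In particular, (1) implies (3), and $T_n\to-\infty$ in probability if $\Lambda_n/\sqrt n\to\infty$.*

*Thus, under (B) and (C), $T_n\xrightarrow{d}N(0,1)$ if and only if $\Lambda_n=o(\sqrt n)$.*

**Remark 1.** The exponent $1/(2d)$ in (C) cannot be lowered. If $M_n\le n^\gamma$ with $\gamma<1/(2d)$ and $\log V_n=O(\log n)$, then (A) alone implies (1).

**Corollary 6.** *Assume (A).*

*(i) If $V_n=o(n^{1/(4d)})$, then (1) holds for all $r_n$ and $M_n$. If (C) holds and $r_n\ge\sqrt n$, this condition on $V_n$ is also necessary.*

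*(ii) Condition (2) implies (B). For $d\le2$ it also implies (3), and hence (1).*

Larger weights can be allowed by changing the statistic. Apply Theorem 2 to $X_1,\dots,X_n$ with $s_n=\lceil\sqrt n(V_n\log n)^d\rceil$, obtaining $q\le s_n$ groups that depend only on the covariates. Let $\Pi$ subtract the group means from a vector, and define the *grouped training error*
$$\tilde\sigma_n^2=\frac1{n-q}\min_{f\in\mathcal F_n}|\Pi(Y-f)|^2.$$
Removing the signal by local centering is the idea behind difference-based variance estimators (Rice, 1984). Here it also limits the ability of the network to fit noise.

**Theorem 7.** *Let $d\ge2$.*

*(i) If (A) holds and $V_n=o(n^{1/(2d)}/\log n)$, then for all $\mu$, $r_n$ and $M_n$,*
$$\sqrt{n/\kappa}\,(\tilde\sigma_n^2-\sigma^2)\xrightarrow{d}N(0,1).$$
*The convergence also holds uniformly over $f_0\in\mathcal F_n$.*

*(ii) Let $\mu$ have a bounded density and let the errors be Gaussian. Suppose that $r_n\ge n^{1/2+\eta}$, $V_n\ge n^{1/(2d)+\eta}$ and $M_n\ge n^{1/d+\eta}$ for some $\eta>0$. Then for all estimators $\check\sigma_n^2$ and all $K>0$,*
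$$\liminf_{n\to\infty}\ \sup_{f_0\in\mathcal F_n,\ \sigma^2\in[1,2]}\mathbb P\big(\sqrt n\,|\check\sigma_n^2-\sigma^2|>K\big)\ge\tfrac12.$$

These results give valid ranges for the split-sample test of Yatchew (1992) and Shen et al. (2021). The null hypothesis is that $f_0$ does not depend on a specified set of covariates.

**Step 1.** Divide $2n$ observations into two samples of size $n$.

**Step 2.** Compute $\hat\sigma_0^2$ from the first sample without the specified covariates, and $\hat\sigma_1^2$ from the second sample with all covariates. Each may be an ordinary training error satisfying (A), (B) and (3), or a grouped one as in Theorem 7(i), in its own input dimension.

**Step 3.** Take a consistent estimator $\hat\kappa$. If $f_0$ is bounded and $V_n=O(n^{1/4})$, the sample variance of the squared residuals is one (see A.5).

**Step 4.** Reject for large values of $\sqrt{n/(2\hat\kappa)}\,(\hat\sigma_0^2-\hat\sigma_1^2)$. By independence and Slutsky's theorem, its null limit is $N(0,1)$.

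## 4. Examples

Let $\mu$ be uniform on $[0,1]^d$, $f_0=0$, $\epsilon\sim N(0,1)$ and $M_n=n$. Then (A)–(C) hold whenever $V_n$ grows at most polynomially.

*Failure of (2).* Take $d\ge3$, $r_n=\lceil n^{0.55}\rceil$ and $V_n=5n^{0.1}$. Condition (2) holds, but $\Lambda_n\ge cn^{18/35}$, so $T_n\to-\infty$ in probability, even for an exact minimizer. Now test the true hypothesis that only the first covariate matters, using ordinary training errors. The one-dimensional fit satisfies Corollary 6(i), so the type I error tends to one. For $d=3,4$, using the grouped training error for the full fit restores the nominal level.

*Joint effect of width and weights.* If $V_n=n^{1/(4d)}\log n$, then (1) holds if and only if $r_n=o(\sqrt n/\log\log n)$. Neither of the separate bounds $r_n\log(nV_n)$ and $D_n$ gives this range.

*Wide networks.* For $d\ge2$, $r_n\ge n^a$ with $a>1/2$, and $V_n\asymp n^b$, there are three regimes.

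| Range of $b$ | Conclusion |
|---|---|
| $b<1/(4d)$ | Both training errors are valid |
| $1/(4d)\le b<1/(2d)$ | The ordinary one fails and the grouped one is valid |
| $b>1/(2d)$ | No estimator of $\sigma^2$ is uniformly $\sqrt n$-consistent |

For $d\ge5$, the choice $r_n=\lceil n^{0.55}\rceil$, $V_n=5n^{0.11}$ satisfies (2) and lies in the last regime.

## 5. Conclusion

Under (B) and (C), the training error of a sigmoid sieve has the normal limit (1) exactly when $\Lambda_n=o(\sqrt n)$. Group centering doubles the admissible exponent of $V_n$ for wide networks, and the doubled exponent is optimal in the minimax sense.

We have not shown that the tail condition (B) is necessary, and Theorem 7 does not settle the case $V_n=n^{1/(2d)+o(1)}$ completely. The results also concern approximate global minimizers. An algorithm that stops far from the minimum may overfit less.

## Appendix A. Proofs

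### A.1. Proof of Proposition 3

Constants in this subsection depend only on $d$. Take the partition in Theorem 2. Let $P$ be the orthogonal projection that averages within groups, and put $\Pi=I-P$ and $h=s^{-1/d}$.

**Lemma A.1.** *For $K\ge1$, the set $\mathcal D=\{\Pi\phi(\ell):\ell\text{ affine}\}$ has a $\sqrt h/K$-net in $L_2(Q)$ of size at most $CsK^C$.*

*Proof.* Draw $x$ from $Q$ and then $x'$ uniformly from its group. Let $\nu$ be the law of the pair $e=(x,x')$. Both marginals are $Q$. A half-space *cuts* $e$ if it contains exactly one of the two points, which has $\nu$-probability at most $Ch$.

Put $u_\ell(e)=\phi(\ell(x))-\phi(\ell(x'))$. Since $2\|\Pi f\|_{L_2(Q)}^2=\int(f(x)-f(x'))^2d\nu$, it suffices to cover $\{u_\ell\}$ in $L_2(\nu)$ by $Cs\tau^{-C}$ balls of radius $C\sqrt{\tau h}$, for each $0<\tau\le1/2$. The lemma then follows with $\tau=c/K^2$.

By (4), $\int|u_\ell|\,d\nu\le Ch$. With $B_\ell=\{|u_\ell|>\tau\}$, this gives
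$$\int_{B_\ell^c}u_\ell^2\,d\nu\le C\tau h.\tag{8}$$
One ball therefore covers all $u_\ell$ with $\nu(B_\ell)<\tau h$. For any other $\ell$, order the pairs of $B_\ell$ by increasing *length* $|\ell(x)-\ell(x')|$. Let $E_\ell$ be the smallest initial segment of mass at least $\tau h$.

Fix a pair $e_0=(x_0,x_0')$. We first cover the $u_\ell$ for which $e_0\in E_\ell$. For these, the function
$$\tilde\ell=\frac{\ell-\ell(x_0)}{\ell(x_0')-\ell(x_0)}$$
belongs to the $(d-1)$-dimensional affine space $\mathcal A$ of affine functions with values $0$ at $x_0$ and $1$ at $x_0'$.

For every $e\in B_\ell$, the interval between $\ell(x)$ and $\ell(x')$ meets $[-1/\tau,1/\tau]$. It has length at least $4\tau$, because $\phi$ is $1/4$-Lipschitz. Suppose that $e\in B_\ell$ is at least as long as $e_0$. Then the interval between $\tilde\ell(x)$ and $\tilde\ell(x')$ has length at least one and lies within distance $1/(2\tau^2)$ of $[0,1]$. So $e$ is cut by $\{\tilde\ell>j\}$ for some $j\in J=\mathbb Z\cap[-\tau^{-2},\tau^{-2}]$. The pairs of $B_\ell$ shorter than $e_0$ have total mass less than $\tau h$.

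Consider the sets $\{(x,j):a(x)>j\}$, $a\in\mathcal A$, where $x$ ranges over the points and $j$ over $J$. Each membership condition is an affine inequality on $\mathcal A$, so there are at most $Cl^{d-1}$ traces on $l$ elements. By Theorem 1, there is $\mathcal A_0\subset\mathcal A$ of size at most $C(\tau^3h)^{1-d}$ such that each $\tilde\ell$ has some $a\in\mathcal A_0$ with
$$\sum_{j\in J}Q(\{\tilde\ell>j\}\triangle\{a>j\})\le\tau h.$$
Let $A_a$ be the set of pairs cut by some $\{a>j\}$, $j\in J$. Then $\nu(A_a)\le Ch\tau^{-2}$ and $\nu(B_\ell\setminus A_a)\le3\tau h$. By (8), $u_\ell$ is within $C\sqrt{\tau h}$ of $u_\ell1_{A_a}$.

Apply (6) at radius $\tau^{3/2}$ to the two marginals of $\nu(\cdot\mid A_a)$. This covers the functions $u_\ell1_{A_a}$ by $C\tau^{-C}$ balls of radius $C\sqrt{\tau h}$. Hence $\{u_\ell:e_0\in E_\ell\}$ is covered by $Ch^{1-d}\tau^{-C}$ balls of radius $C_1\sqrt{\tau h}$.

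Finally, let $\mathcal P$ be a family of $\ell$ with $\nu(B_\ell)\ge\tau h$ whose $u_\ell$ are $3C_1\sqrt{\tau h}$-separated. Double counting gives
$$\tau h\,\#\mathcal P\le\sum_{\ell\in\mathcal P}\nu(E_\ell)=\int\#\{\ell\in\mathcal P:e_0\in E_\ell\}\,d\nu(e_0)\le Ch^{1-d}\tau^{-C}.$$
Since $h^{-d}=s$, a maximal such family gives the required cover. ∎

Put $\delta_s=s^{-1/\alpha}=\sqrt{h/s}$. For $\delta\ge\delta_s$, the proposition follows from (5). For $\delta=\delta_s/K$ with $K\ge1$, it suffices to find a cover of radius $C\delta$ and log-cardinality $Cs\log(2K)$. We use Maurey's sampling argument at several scales, as in Carl (1997).

By (5) and a volume bound, the intersection of $P\mathcal K$ or $\Pi\mathcal K$ with any subspace of dimension at most $s$ has a $\delta$-cover of size $e^{Cs}(3K)^s$. This handles $Pf$ for $f\in\mathcal N(s,1)$.

For $\Pi f$, Lemma A.1 gives nets $\mathcal D_i\subset\mathcal D$ of radius $\eta_i=2^{-i}\sqrt s\,\delta$ and size $N_i\le Cs(2^iK)^C$, for $0\le i\le i_*=\lfloor\log_2s\rfloor$. Give each element of $\mathcal D_i$, $i\ge1$, a nearest parent in $\mathcal D_{i-1}$. Approximate each projected unit of $f$ in $\mathcal D_{i_*}$ and follow its parents. This writes
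$$\Pi f=v_0+v_1+\dots+v_{i_*}+w,\qquad\|w\|_{L_2(Q)}\le2\delta.$$

The vector $v_0$ lies in $\Pi\mathcal K$ and in the span of at most $s$ elements of $\mathcal D_0$. There are at most $(CK^C)^s$ such spans. So the possible $v_0$ have $\delta$-entropy at most $Cs\log(2K)$.

For $i\ge1$, $v_i$ lies in the absolutely convex hull of $N_i$ fixed vectors of norm at most $\eta_{i-1}$. Average $k_i=\lceil s2^{-i}\rceil$ independent draws from a convex representation of $v_i$. Some realization is within $\eta_{i-1}/\sqrt{k_i}\le2^{1-i/2}\delta$ of $v_i$. The logarithm of the number of possible averages is at most
$$\log\binom{2N_i+k_i}{k_i}\le Cs2^{-i}\{i+\log(2K)\}.$$
Summing the radii and the log-cardinalities completes the proof. ∎

### A.2. Proof of Lemma 4

Condition on the covariates. All bounds below are uniform in them. Drop the subscript $n$ and put $H(\delta)=r\log\{1+(V/\delta)^\alpha/r\}$. The function $H$ is decreasing and $\delta^\alpha H(\delta)$ is increasing. Also,
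$$H(\sqrt{\Lambda/n})\le r\log\{1+D^2/(r\Lambda)\}\le C\Lambda.\tag{9}$$
The first inequality uses $\Lambda\le D$. For the second, use $\Lambda\ge D\log2$ when $D\le r$, and $\Lambda\ge r\log2$ otherwise.

Since $\alpha<2$, Proposition 3 and Dudley's entropy inequality give, for any set $S$ of $l$ indices,
$$\mathbb E_\xi\sup\Big\{\Big|\sum_{i\in S}\xi_ig_i\Big|:g\in\mathcal G,\ \sum_{i\in S}g_i^2\le a^2\Big\}\le Ca\sqrt{H(a/\sqrt l)}=:C\,\Omega(a,l).\tag{10}$$
Let $\mathcal G(R)=\{g\in\mathcal G:|g|\le R\}$. In the first two cases of (B), we claim that there is a sequence $\eta_n\to0$ such that, for all $R^2\ge\Lambda$,
$$\mathbb E\sup_{\mathcal G(R)}|\langle\epsilon,g\rangle|\le CR\sqrt\Lambda+\eta_n\sqrt n.\tag{11}$$
For sub-Gaussian errors, (10) holds with $\epsilon$ in place of $\xi$, and (11) follows from (9).

In the second case we decompose the errors by level, as in the multiplier inequality of Han and Wellner (2019). Let $S$ contain each index independently with probability $p$, and put
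$$m(p)=\mathbb E\sup_{\mathcal G(R)}\Big|\sum_{i\in S}\xi_ig_i\Big|,\qquad k=np,\qquad p_t=\mathbb P(|\epsilon_1|>t).$$
Symmetrization and the identity $|\epsilon_i|=\int_0^\infty1\{|\epsilon_i|>t\}dt$ give
$$\mathbb E\sup_{\mathcal G(R)}|\langle\epsilon,g\rangle|\le2\int_0^\infty m(p_t)\,dt.\tag{12}$$

We always have $m(p)\le4Vk$. For $k\ge1$, put $L=\log^2(ek)$ and $\hat R^2=\sup_{\mathcal G(R)}\sum_{i\in S}g_i^2$. We bound $\hat R$ by the method of Rudelson and Vershynin (2008).

Given $S$ of size $l\ge1$, the restriction of $\mathcal G/(4V)$ lies in the absolutely convex hull of at most $Cl^d$ binary vectors. By Hoeffding's inequality, sampling $O((V/u)^2\log(2l))$ of them approximates any $g$ to sup-norm accuracy $u\le8V$. The sup-norm entropy is therefore at most $C(V/u)^2\log^2(2l)$.

The process $\sum_S\xi_ig_i^2$ is sub-Gaussian for the metric $2\hat R\max_S|g_i-g_i'|$. Chaining down to $u=V/l$, where the remaining error is at most $CV^2$, gives
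$$\mathbb E_\xi\sup_{\mathcal G(R)}\Big|\sum_{i\in S}\xi_ig_i^2\Big|\le C\hat RV\log^2(2l)+CV^2.$$
By symmetrization and the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\hat R^2\le pR^2+CVL(\mathbb E\hat R^2)^{1/2}+CV^2.$$
Thus $\mathbb E\hat R^2\le Ca_0^2$, where $a_0=\max(\sqrt pR,VL)$.

The monotonicity properties of $H$ imply
$$\Omega(a,l)\le(1+a/a_0)(1+l/k)^{1/2}\,\Omega(a_0,k).$$
Hence (10) and the Cauchy–Schwarz inequality give $m(p)\le C\Omega(a_0,k)$. Since $a_0/\sqrt k\ge\max(R/\sqrt n,V/\sqrt k)$, we have $H(a_0/\sqrt k)\le C\min(\Lambda,k^{\alpha/2})$. Consequently,
$$m(p)\le CR\sqrt{p\Lambda}+CVL\,\Lambda^{\theta/4}k^{\alpha(2-\theta)/8}.$$
Because $\theta>1-1/d$, we can fix $\beta$ with $\alpha(2-\theta)/8<\beta<1/4$. Using also $\Lambda\ge\log2$, we obtain for every $p$
$$m(p)\le CR\sqrt{p\Lambda}+CV\Lambda^{\theta/4}\min\{np,(np)^\beta\}.$$

Insert this in (12). The integral of $\sqrt{p_t}$ is finite. For $t=n^{1/4}u$, the fourth moment gives $np_t\le Cu^{-4}$, and $np_t\to0$ for each $u>0$. By dominated convergence,
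$$\int_0^\infty\min\{np_t,(np_t)^\beta\}\,dt=o(n^{1/4}).$$
Since $V\Lambda^{\theta/4}=O(n^{1/4})$, this proves (11).

Now take $R^2=\Lambda+\eta_n\sqrt n$ and $W=R^{-1}\sup_{\mathcal G(R)}|\langle\epsilon,g\rangle|$. By (11), $W=O_p(R)$. The class $\mathcal G$ is closed under multiplication by numbers in $[0,1]$, so $|\langle\epsilon,g\rangle|\le W(R+|g|)$ throughout $\mathcal G$. Therefore $U_n\le2WR+4W^2=O_p(R^2)$.

In the third case of (B), label the covariates in increasing order. Under four moments, the errors can be coupled with i.i.d. $N(0,\sigma^2)$ variables $Z_i$ so that $\max_{k\le n}|\sum_{i\le k}(\epsilon_i-Z_i)|=o(n^{1/4})$ almost surely (Komlós et al., 1976). By (4),
$$\sup_{\mathcal G}|\langle\epsilon-Z,g\rangle|=o_p(Vn^{1/4})=o_p(\sqrt n).$$
The sub-Gaussian case now applies. ∎

### A.3. Proofs of Theorem 5(i) and Remark 1

Put $b=f_n^*-f_0$. By (A), both $|b|^2$ and $\langle\epsilon,b\rangle$ are $o_p(\sqrt n)$. For any $g$,
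$$n\mathbb Q_n(f_n^*+g)-|\epsilon|^2=|b+g|^2-2\langle\epsilon,b+g\rangle.\tag{13}$$
Taking $g=0$ shows that $\Delta_n\ge-o_p(\sqrt n)$. Taking $g=\hat f_n-f_n^*$ and using $|b+g|^2\ge|g|^2/2-|b|^2$ shows that $\Delta_n+|g|^2/4\le U_n+o_p(\sqrt n)$. Hence
$$|\Delta_n|+|\hat f_n-f_0|^2\le CU_n+o_p(\sqrt n).$$
Lemma 4 and (7) give part (i).

For Remark 1, the same argument needs only the supremum over $g\in\mathcal F_n-\mathcal F_n$. Cover $\mathcal X$ by $O(M_n^d)$ disjoint cubes of side $1/M_n$. On each cube, the argument of a unit is within $1/2$ of its value at the center. Since $\phi$ is analytic and bounded by one on $|\operatorname{Im}z|\le1$, its Taylor polynomial of degree $k$ has error at most $2^{-k}$ there.

With $k=\lceil C\log n\rceil$, every such $g$ is thus uniformly within $1/n$ of a fixed linear space of dimension $O((M_n\log n)^d)=o(\sqrt n)$. Let $P_0$ project onto the corresponding subspace of $\mathbb R^n$. Then
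$$2\langle\epsilon,g\rangle-|g|^2/4\le4|P_0\epsilon|^2+2|\epsilon|/\sqrt n=o_p(\sqrt n).\qquad∎$$

### A.4. Proofs of Theorem 5(ii) and Corollary 6

We use nearly orthogonal ridge functions, an idea from Makovoz (1996) and Siegel and Xu (2024). Choose an integer $A$ with $\mathcal X\subset[-A,A]^d$, and write $x=(x_1,\bar x)$. For an integer $m\ge1$, $z\in\{1,\dots,m\}^{d-1}$ and $t\in\mathbb R$, define
$$\psi(u)=\sum_{i=0}^d(-1)^i\binom di\phi(u-i),\qquad\psi_{z,t}(x)=\psi(mx_1+z^T\bar x-t).$$
Each $\psi_{z,t}$ has $d+1$ units and total output weight $2^d$. When $|t|\le2dAm$, the hidden weights of each unit have $\ell_1$ norm at most $Cm$.

**Lemma A.2.** *If $\mu$ has a bounded density, then for all $t\in\mathbb R$ and all finitely supported coefficients,*
$$\Big\|\sum_z\sum_{j\in\mathbb Z}c_{z,j}\psi_{z,t+j}\Big\|^2\le\frac Cm\sum_{z,j}c_{z,j}^2.$$

*Proof.* Put $\hat c_z(\omega)=\sum_jc_{z,j}e^{-ij\omega}$. Bound the density, extend the $x_1$ integral to $\mathbb R$, and apply Plancherel's theorem in $mx_1-t$. The left side is at most
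$$\frac Cm\int|\hat\psi(\omega)|^2\int_{[-A,A]^{d-1}}\Big|\sum_z\hat c_z(\omega)e^{i\omega z^T\bar x}\Big|^2d\bar x\,d\omega.$$
Covering $[-A,A]$ by whole periods bounds the inner integral by $(2A+2\pi/|\omega|)^{d-1}\sum_z|\hat c_z(\omega)|^2$.

Now $\hat\psi(\omega)$ is $(1-e^{-i\omega})^{d-1}$ times the Fourier transform of the Schwartz function $\phi(u)-\phi(u-1)$. Hence
$$(2A+2\pi/|\omega|)^{d-1}|\hat\psi(\omega)|^2\le C/(1+\omega^2).$$
Periodicity of $\hat c_z$ and Parseval's identity finish the proof. ∎

*Choice of parameters.* Work along the given subsequence and drop the subscript $n$. Fix $\rho_1$ with $\rho<\rho_1<\min(2/3,d\gamma)$, and set
$$m=\lfloor\min(D,n^{\rho_1})^{1/d}\rfloor,\qquad s=\min\{\lfloor r/(2d+2)\rfloor,m^d\},\qquad\lambda=s\log(1+m^d/s).$$
The function $(r,x)\mapsto r\log(1+x/r)$ is increasing in both arguments, homogeneous of degree one, and at most $x$. So $\lambda\ge cr\log\{1+\min(D,n^{\rho_1})/r\}$. If $D>n^{\rho_1}$, this is at least $c\min(r,n^\rho)\log n$, whereas $\Lambda\le Cr\log n$. In all cases,
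$$\lambda\ge c\min(\Lambda,n^\rho).\tag{14}$$
In particular, $\sqrt n=O(\lambda)$, $m\to\infty$ and $m^d/s=O(n^{1/6}\log n)$.

*The design.* Enumerate as $\psi_k$ the functions $\psi_{z,j}$ with integer $|j|\le2dAm$. Their number is of order $m^d$. The function $\psi$ decays exponentially and is positive near $-\infty$, where $\psi(u)\sim(1-e^{-1})^de^u$. Therefore $\sum_k\psi_k(x)^2\asymp m^{d-1}$ uniformly on $\mathcal X$.

The matrix Chernoff inequality (Tropp, 2012) states that independent positive semidefinite $N\times N$ matrices $W_i$ of norm at most $B$ satisfy
$$\mathbb P\Big(\Big\|\sum W_i\Big\|_{\rm op}\ge u\Big)\le Ne^{-u/B}\quad\text{for }u\ge e^2\Big\|\sum\mathbb EW_i\Big\|_{\rm op}.$$
Apply it to $W_i=(\psi_k(X_i)\psi_l(X_i))_{k,l}$ with $B=Cm^{d-1}$ and, by Lemma A.2, $u=Cn/m$. Since $n/m^d\ge n^{1/3}$, with probability tending to one,
$$\Big|\sum c_k\psi_k\Big|^2\le\frac{Cn}m\sum c_k^2\quad\text{for all }(c_k).$$

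Fix such a design. Each $|\psi_k|^2$ is at most $Cn/m$, and their sum is at least $cnm^{d-1}$. Hence a set $I$ of at least $cm^d$ indices has $|\psi_k|^2\ge cn/m$. The unit vectors $e_k=\psi_k/|\psi_k|$, $k\in I$, satisfy
$$\Big|\sum c_ke_k\Big|^2\le C\sum c_k^2,\qquad\max_i|e_{k,i}|\le C\sqrt{m/n}\le Cn^{-1/6}.\tag{15}$$

*Large noise coefficients.* Put $Z_k=\langle\epsilon,e_k\rangle$, $t=\sqrt{\lambda/(2s)}$ and
$$\Psi=\Big\{\sum_{k\in I}(|Z_k|-\sigma t)_+^2\Big\}^{1/2}.$$
The Berry–Esseen theorem and (15) give
$$\mathbb P\big(|Z_k|>\sigma(t+1)\big)\ge ce^{-t^2}-Cn^{-1/6}.$$
Here $e^{-t^2}=(1+m^d/s)^{-1/2}$ is of larger order than $n^{-1/6}$. Thus $\mathbb E\Psi^2\ge c\sqrt{sm^d}\ge c\lambda$ for large $n$.

The variable $\Psi$ is the distance from $(Z_k)$ to a cube. By (15), it is a convex $C$-Lipschitz function of $\epsilon$. Let $w$ be a subgradient at $\epsilon$, and let $\epsilon'$ be an independent copy of $\epsilon$. The one-sided Efron–Stein inequality gives
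$$\operatorname{Var}\Psi\le\mathbb E\sum_iw_i^2(\epsilon_i-\epsilon_i')^2\le C\big(\sigma^2+\mathbb E\max_i\epsilon_i^2\big)=o(\sqrt n),$$
where the last step uses $\mathbb E\max_i\epsilon_i^4=o(n)$. Since $\sqrt n=O(\lambda)$, Chebyshev's inequality shows that $\Psi^2\ge c\lambda$ with probability tending to one.

Let $J$ consist of the indices with $|Z_k|>\sigma t$, keeping only $s$ of them if there are more. On the event just described,
$$Z_*^2:=\sum_{k\in J}Z_k^2\ge\min(\Psi^2,s\sigma^2t^2)\ge c\lambda.$$

*A competing network.* For a small constant $\eta>0$, define
$$g=\eta\sqrt\lambda\sum_{k\in J}\frac{Z_k}{Z_*}\frac{\psi_k}{|\psi_k|}.$$
Then $\langle\epsilon,g\rangle\ge c\eta\lambda$ and $|g|^2\le C\eta^2\lambda$. This network has at most $(d+1)s\le r/2$ units, and its hidden weight norms are at most $Cm\le M$ for large $n$. Since $s,\lambda\le m^d\le D$, its total output weight is at most
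$$C\eta\sqrt{\lambda sm/n}\le C\eta\sqrt{m^{2d+1}/n}\le C\eta V.$$
For small $\eta$ we therefore have $f_n^*+g\in\mathcal F_n$, and (13) yields
$$\Delta_n\ge2\langle\epsilon,g\rangle-2|g|^2-o_p(\sqrt n)\ge c\lambda$$
with probability tending to one. With (14), this proves the lower bound.

By (7), $\liminf\mathbb P(T_n\le0)>1/2$ along the subsequence, so (1) fails. If $\Lambda_n/\sqrt n\to\infty$, the same identity gives $T_n\to-\infty$ in probability. ∎

*Proof of Corollary 6.* The condition $V_n=o(n^{1/(4d)})$ is equivalent to $D_n=o(\sqrt n)$, and
$$(\log2)\min(r_n,D_n)\le\Lambda_n\le D_n.$$
It also implies (B), directly for $d=1$ and through $\Lambda_nV_n^4=o(n^{1/2+1/d})$ for $d\ge2$. This proves (i).

Under (2), $V_n=o(n^{1/4})$, so $\Lambda_nV_n^4\le Cr_nV_n^4\log n$. When $r_nV_n\ge n^{1/5}$, this is $o(n)$ by (2). Otherwise it is at most $Cn^{4/5}\log n$. Thus $\Lambda_nV_n^4=o(n)$ and (B) holds.

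If $d\le2$ and $\Lambda_n\ge c\sqrt n$ along a subsequence, then $V_n^4=o(\sqrt n)$ along it. This gives $\Lambda_n\le(nV_n^2)^{2/5}=o(\sqrt n)$, a contradiction. ∎

### A.5. Proof of Theorem 7(i)

The assumptions give $s_n=o(n)$ and $V_n\log n=o(s_n^{1/(2d)})$. Condition on the covariates. For an open half-space $E$, the vector $\Pi1_E$ has entries in $[-1,1]$ that sum to zero. By Theorem 2, its squared norm is at most $Cns_n^{-1/d}$.

With probability tending to one, no $|\epsilon_i|$ exceeds $n^{1/4}$. Truncate the errors at this level and recenter them. Recentering does not change their inner products with $\Pi1_E$. Bernstein's inequality, a union bound over $O(n^d)$ vectors, and (4) give
$$\sup_{\mathcal G_n}|\langle\epsilon,\Pi g\rangle|=O_p\Big(V_n\sqrt{ns_n^{-1/d}\log n}+V_nn^{1/4}\log n\Big)=o_p(\sqrt n),$$
where the last step uses $d\ge2$.

With $b=f_n^*-f_0$, both $|\Pi b|^2$ and $\langle\epsilon,\Pi b\rangle$ are $o_p(\sqrt n)$. Hence, uniformly over $f\in\mathcal F_n$,
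$$|\Pi(Y-f)|^2=|\Pi\epsilon|^2+|\Pi(f-f_0)|^2+o_p(\sqrt n).$$
Comparison with $f_n^*$ shows that the minimum is $|\Pi\epsilon|^2+o_p(\sqrt n)$, and that a minimizer $\tilde f$ has $|\Pi(\tilde f-f_0)|^2=o_p(\sqrt n)$.

The projection $P=I-\Pi$ has rank $q$, so $|P\epsilon|^2$ has mean $q\sigma^2$ and variance at most $Cq=o(n)$. Therefore
$$(n-q)(\tilde\sigma_n^2-\sigma^2)=\sum_i(\epsilon_i^2-\sigma^2)+o_p(\sqrt n),$$
which proves the limit. For $f_0\in\mathcal F_n$ we can take $b=0$, and no bound depends on $f_0$. ∎

To justify Step 3 of the test, note that $\hat f_n-f_0$, or $\Pi(\tilde f-f_0)$ in the grouped case, has entries $O(V_n)$ and squared norm $o_p(\sqrt n)$. Its fourth powers thus sum to $o_p(n)$. Also $\mathbb E\sum_i(P\epsilon)_i^4\le Cs_n=o(n)$. So the second and fourth sample moments of the residuals $Y-\hat f_n$, or $\Pi(Y-\tilde f)$, converge to those of $\epsilon$.

### A.6. Proof of Theorem 7(ii)

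We use the second-moment method with a sparse prior, as is standard for linear regression with unknown variance (see Verzelen, 2012). The prior makes a random network indistinguishable from additional noise.

*The prior.* We may assume $\eta<1/4$. Set
$$\tau=3K/\sqrt n,\qquad a=n\tau^2=9K^2,\qquad m=\lceil n^{(1+\eta)/d}\rceil,\qquad s=\lceil n^{(1+\eta)/2}\rceil.$$
Let $\Theta$ consist of the pairs $(z,t)$ with $z\in\{1,\dots,m\}^{d-1}$, $t\in m^{-1}\mathbb Z$ and $|t|\le2dAm$. For $\vartheta$ uniform on $\Theta$, a Riemann sum gives $\mathbb E\psi_\vartheta(x)^2=(c_0+o(1))/m$ uniformly on $\mathcal X$, where $c_0=\int\psi^2/(4dA)$. Independently of the design, draw
$$f=v\sum_{j=1}^s\xi_j\psi_{\vartheta_j},\qquad v^2=\frac{\tau m}{c_0s},$$
with independent uniform $\vartheta_j$. This network has $(d+1)s$ units and hidden weight norms $O(m)$. Its total output weight is $2^dsv=O(n^{1/(2d)+\eta/2})$. Hence $f\in\mathcal F_n$ for large $n$.

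*The design.* Let $k(x,x')=\mathbb Ef(x)f(x')$ and $\Sigma=(k(X_i,X_j))_{i,j}$. The set $\Theta$ has size of order $m^{d+1}$ and is a union of $m$ systems to which Lemma A.2 applies. So the integral operator with kernel $k$ on $L_2(\mu)$ has norm at most $C\tau m^{-d}$. Its trace is at most $C\tau$, and therefore $\mathbb Ek(X_1,X_2)^2\le C\tau^2m^{-d}$. Since $k(x,x)=\tau(1+o(1))$ uniformly, the Frobenius norm satisfies
$$\mathbb E\|\Sigma-\tau I\|_F^2\le o(n\tau^2)+Cn^2\tau^2m^{-d}\to0.$$
Bernstein's inequality also gives $\max_\vartheta|\psi_\vartheta|^2\le Cn/m$ with probability tending to one. We may thus fix a sequence of designs for which
$$\|\Sigma-\tau I\|_F\to0,\qquad w:=v^2\max_\vartheta|\psi_\vartheta|^2=O(n^{-\eta/2}).$$
In particular, $\|\Sigma\|_F=O(1)$ and $\|\Sigma\|_{\rm op}\to0$.

*Typical draws.* Under the prior,
$$\tau|f|^2=a+o_p(1),\qquad f^T\Sigma f=a+o_p(1),\qquad v\max_\vartheta|\langle\psi_\vartheta,f\rangle|=o_p(1).\tag{16}$$
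The first relation follows from $\tau\operatorname{tr}\Sigma\to a$ and $\operatorname{Var}|f|^2\le sw^2+2\|\Sigma\|_F^2=o(n)$. The second follows from the first and the bound
$$\mathbb E|f^T(\Sigma-\tau I)f|\le\|\Sigma-\tau I\|_F\|\Sigma\|_F.$$
For the third, each $v\langle\psi_\vartheta,f\rangle$ is a sum of independent centered terms bounded by $w$, with total variance at most $w\|\Sigma\|_{\rm op}$. Bernstein's inequality and a union bound over $\Theta$ apply.

Let $\mathcal E$ be a set of prior probability $1-o(1)$ on which (16) holds with nonrandom $o(1)$ bounds. For fixed $f'\in\mathcal E$, $0\le u\le1$, and $f$ drawn from the full prior,
$$\mathbb E_fe^{u\langle f,f'\rangle}=\big\{\mathbb E_\vartheta\cosh(uv\langle\psi_\vartheta,f'\rangle)\big\}^s\le\exp\big\{(\tfrac12+o(1))f'^T\Sigma f'\big\}=e^{a/2+o(1)}.\tag{17}$$

*Comparison of the laws.* Let $P_1$ be the mixture of $N(f,I)$ under the prior conditioned on $\mathcal E$, and let $P_2=N(0,(1+\tau)I)$. For independent $f,f'$ from the conditioned prior, a Gaussian integral gives
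$$1+\chi^2(P_1,P_2)=\Big(1+\frac{\tau^2}{1+2\tau}\Big)^{n/2}\mathbb E\exp\Big\{\frac{(1+\tau)\langle f,f'\rangle-\tau(|f|^2+|f'|^2)/2}{1+2\tau}\Big\}.$$
By (16) and (17), this is at most $\exp\{a/2+a/2-a+o(1)\}$, which tends to one.

Removing the conditioning and averaging over designs changes the total variation distance by $o(1)$. So the law of the data with $f_0$ drawn from the prior and $\sigma^2=1$ is within $o(1)$ of the law with $f_0=0$ and $\sigma^2=1+\tau$. No value of $\check\sigma_n^2$ lies within $K/\sqrt n$ of both variances. The two error probabilities therefore sum to at least $1-o(1)$. ∎
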